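# Ordering Cones with Finite, Unique, or Closed Local Upper Bound Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local upper bound set describes the part of a box in the objective space that remains to be searched once a finite stable set $N$ of interior points of the box is known. Such sets exist for every closed pointed solid convex ordering cone in $\mathbb{R}^q$, and they are finite and unique for simplicial cones. Within this class of cones, we characterize finiteness, uniqueness, and closedness. For each nonempty $N$, a finite local upper bound set exists if and only if the local upper bound set is unique, and if and only if the cone is simplicial. A closed local upper bound set exists for every $N$ if and only if the cone is simplicial or strictly convex. For every other cone, closedness already fails for some $N$ with at most $q$ points.

*Keywords:* multiobjective optimization, local upper bound, simplicial cone, strictly convex cone, enclosure
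*MSC:* 90C29, 90C26, 52A20

## 1. Introduction

This paper determines the ordering cones for which local upper bound sets are finite, unique, or closed. All three properties hold for the componentwise ordering, and each is known to fail for a particular polyhedral cone in $\mathbb{R}^3$. We give necessary and sufficient conditions for arbitrary closed pointed solid convex cones $K\subseteq\mathbb{R}^q$, without assuming polyhedrality or smoothness.

Suppose that an algorithm for a vector optimization problem has found a finite set $N$ of mutually incomparable objective vectors inside a given box. No further nondominated point lies in $N+K$. The rest of the open box is the search region, and a local upper bound set $U$ lists the upper corners of open boxes whose union is this region. If $U$ is finite, an algorithm can process these boxes one at a time. If $U$ is at least closed, then $U-K$ contains the closure of the search region, which allows $U$ to be used in an enclosure of the nondominated set.

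For the nonnegative orthant, the concept goes back to [12]. Its theory and algorithms were developed in [3, 8], and it was applied to enclosures in [5]. Eichfelder and Ulus [6] extended it to closed pointed solid convex cones. They proved that the maximal elements of the closed search region form a local upper bound set [6, Theorem 3.16], and that for simplicial cones the local upper bound set is finite and unique [6, Corollary 3.26]. For a cone over a square, they gave one set $N$ for which finiteness and uniqueness fail and another for which closedness fails [6, Examples 3.13 and 3.19, Remark 3.14].

Two recent papers generalize the initial box. For the nonnegative orthant, Eichfelder and Hoff [4] prove existence, finiteness, and uniqueness results for more general initial sets. For general cones, Warnow extends the existence theorem to regular closed initial enclosures [14, Lemma 2.13], and he makes the closedness of local bound sets a standing assumption [14, Assumption 2.16]. These results do not identify the cones for which the three properties hold.

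We first strengthen the existence theorem of [6] to a description of all local upper bound sets (Theorem 3.3). We then show that, for a cone which is not simplicial, finiteness and uniqueness fail for *every* nonempty $N$ (Theorem 3.7). This parallels the classical fact that the simplicial cones are exactly the lattice cones, see [1], although we do not use that fact.

Our main result, Theorem 3.15, states that closed local upper bound sets exist for all $N$ exactly when $K$ is simplicial or strictly convex. The difficult part is necessity. We show that closedness forces a uniform intersection pattern: there is a number $\nu$ such that any $\nu$ maximal faces of $K$ share a nonzero point, while no $\nu+1$ of them do. A perturbation argument then leaves only the two stated classes of cones.

Section 2 collects the necessary facts on convex cones. The characterizations are proved in Section 3, where they are also transferred to local lower bounds. Section 4 gives consequences for enclosures.

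## 2. Basic definitions and preliminaries

We write $\operatorname{int}$, $\operatorname{ri}$, $\operatorname{cl}$, $\operatorname{bd}$, and $\operatorname{span}$ for the interior, relative interior, closure, boundary, and linear hull. We set $[r]:=\{1,\dots,r\}$ and abbreviate $\{z\}+Z$ by $z+Z$. Countable sets may be finite. The following is assumed throughout.

**Assumption 2.1.** *The set $K\subseteq\mathbb{R}^q$, $q\ge2$, is a closed pointed solid convex cone, and the box $B_K:=(\underline z+K)\cap(\overline z-K)$ has nonempty interior. A vector $d\in\operatorname{int}(K)$ is fixed.*

### 2.1. Maximal elements and two classical results

We write $z\le_K z'$, and say that $z$ lies *below* $z'$, if $z'-z\in K$. A set is *stable* if no two distinct elements of it are comparable. The set of maximal elements of $Z\subseteq\mathbb{R}^q$ with respect to (w.r.t.) $K$ is
$$\max(Z):=\{z\in Z\mid (z+K)\cap Z=\{z\}\}.$$
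If $Z\subseteq\overline z-K$ is closed, then every $z\in Z$ lies below a maximal element. To find one, maximize a linear functional that is positive on $K\setminus\{0\}$ over the compact set $Z\cap(z+K)$.

**Theorem 2.2** ([11]). *The set of maximal elements of a compact convex set in a finite-dimensional space w.r.t. a closed pointed solid convex cone is connected.*

**Theorem 2.3** (Poincaré–Miranda, [9, 10]). *Let $Q=\prod_{i=1}^n[\alpha_i,\beta_i]$ and let $h\colon Q\to\mathbb{R}^n$ be continuous. Suppose that, for each $i$, we have $h_i(\xi)\le0$ whenever $\xi_i=\alpha_i$ and $h_i(\xi)\ge0$ whenever $\xi_i=\beta_i$. Then $h$ has a zero.*

### 2.2. Faces of the ordering cone and basic results

A *face* of $K$ is a convex subcone $F$ such that $x,x'\in K$ and $x+x'\in F$ imply $x,x'\in F$. We use the following standard facts, see [13, Section 18]. Every face satisfies $F=K\cap\operatorname{span}(F)$. A face containing a point of $\operatorname{ri}(F)$ contains $F$. A strict inclusion of faces increases the dimension, and every nonzero face contains an extreme ray.

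A *maximal face* is a face that is maximal w.r.t. inclusion among the faces other than $K$. The union of the maximal faces is $\operatorname{bd}(K)$. A *facet* is a face of dimension $q-1$. The cone $K$ is *strictly convex* if all its maximal faces are rays, and *simplicial* if it is the image of $\mathbb{R}^q_+$ under an invertible linear map.

We say that distinct maximal faces *meet* if they have a common nonzero point. We call $F_1,\dots,F_r$ *irredundant* if there are vectors
$$k^j\in K\setminus F_j\quad\text{with}\quad k^j\in F_i\ \text{ for all } i\ne j,\qquad j\in[r].\tag{1}$$
In this case the dimension drops at each step of the chain $K\supseteq F_1\supseteq F_1\cap F_2\supseteq\cdots$. Hence an irredundant family that meets has at most $q-1$ members. Subfamilies of irredundant families are irredundant. By finite dimensionality, every intersection of maximal faces is the intersection of an irredundant family.

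Let $\Lambda$ be the compact set of linear functionals $a$ that are nonnegative on $K$ and satisfy $a(d)=1$. For a maximal face $F$, let $\Lambda_F$ consist of those $a\in\Lambda$ that vanish on $F$, or equivalently at one point of $\operatorname{ri}(F)$. This set is nonempty, and by maximality $K\cap\ker a=F$ for all $a\in\Lambda_F$. Put
$$\varphi(z):=\min_{a\in\Lambda}a(z),\qquad \varphi_F(z):=\min_{a\in\Lambda_F}a(z).$$
Up to signs, $\varphi$ is the scalarizing functional of [7]. Both functions are continuous, concave, and positively homogeneous, and both increase by $t$ when $td$ is added to the argument. Moreover, $\varphi\le\varphi_F$, $K=\{\varphi\ge0\}$, and $\operatorname{int}(K)=\{\varphi>0\}$.

**Lemma 2.4.** *Let $F$ be a maximal face and $z\in\mathbb{R}^q$.*

*(a) We have $\varphi_F(z+w)=\varphi_F(z)$ for all $w\in\operatorname{span}(F)$.*

*(b) If $k\in K\setminus F$, then $\varphi_F(k)>0$, and for all $t\ge0$,*
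$$\varphi_F(z+tk)\ge\varphi_F(z)+t\varphi_F(k),\qquad \varphi_F(z-tk)\le\varphi_F(z)-t\varphi_F(k).$$

*(c) If $x\in\operatorname{ri}(F)$ and $\varphi_F(z)>0$, then $\mu x+z\in K$ for all sufficiently large $\mu$.*

*Proof.* Parts (a) and (b) follow from $K\cap\ker a=F$ for $a\in\Lambda_F$ and from the superadditivity of $\varphi_F$. For (c), the compact set $\{a\in\Lambda\mid a(z)\le0\}$ is disjoint from $\Lambda_F$, so $a(x)$ is bounded away from zero on it. Thus, for large $\mu$, we have $a(\mu x+z)\ge0$ for all $a\in\Lambda$. □

A point $x\in\operatorname{bd}(K)$ is *smooth* if exactly one $a\in\Lambda$ vanishes at $x$. We call this $a$ the *normal* at $x$. Then $K\cap\ker a$ is the only maximal face containing $x$, and by [13, Theorem 25.1],
$$\varphi(x+z)=a(z)+o(\|z\|).\tag{2}$$

**Lemma 2.5.** *The normals at smooth points span the dual space, and at least $q$ maximal faces contain smooth points. If $K$ has at most $q$ maximal faces, then it is simplicial.*

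*Proof.* A solid closed convex set is the intersection of its supporting halfspaces at smooth points [13, Theorem 18.8]. As $K$ is pointed, the normals must span the dual space. Distinct normals define distinct maximal faces. If there are at most $q$ maximal faces, then $K$ is therefore defined by $q$ linearly independent inequalities. □

The next notion records the directions in which one can move upwards from a boundary point without entering the interior.

**Definition 2.6.** *The* star *of $x\in\operatorname{bd}(K)$ is*
$$\operatorname{St}(x):=\{k\in K\mid x+k\in\operatorname{bd}(K)\}.$$
*A tuple $(x^1,\dots,x^r)$ is* blocking *if all its entries lie in $\operatorname{bd}(K)$ and $\bigcap_{j\in[r]}\operatorname{St}(x^j)=\{0\}$.*

**Lemma 2.7.** *(a) The set $\operatorname{St}(x)$ is the union of the maximal faces containing $x$. In particular, it is a cone, it does not change under positive scaling of $x$, and it equals $F$ if $F$ is a maximal face and $x\in\operatorname{ri}(F)$.*

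*(b) The blocking $r$-tuples form a relatively open subset of $(\operatorname{bd}(K))^r$.*

*Proof.* For $k\in K$, the point $x+k$ lies in a face if and only if both $x$ and $k$ do. This gives (a). For (b), take a convergent sequence of non-blocking tuples in $(\operatorname{bd}(K))^r$, and for each of them choose a unit vector in the intersection of the stars. Since $\operatorname{bd}(K)$ is closed, any accumulation point of these vectors lies in all stars of the limit tuple. □

## 3. Local upper and lower bounds

Throughout this section, $N\subseteq\operatorname{int}(B_K)$ denotes a finite stable set.

### 3.1. Description of all local upper bound sets

**Definition 3.1** ([6, Definition 3.5]). *The* lower search region *for $N$ and the* lower search zone *for $u\in\mathbb{R}^q$ are*
$$s(N,K):=\operatorname{int}(B_K)\setminus(N+K),\qquad c(u,K):=\operatorname{int}(B_K)\cap(u-\operatorname{int}(K)).$$
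*A set $U\subseteq B_K$ is a* local upper bound set given $N$ *if*

1. *$s(N,K)=\bigcup_{u\in U}c(u,K)$, and*
2. *$c(u,K)\not\subseteq c(u',K)$ for all distinct $u,u'\in U$.*

By [6, Lemma 3.10], condition 2 may be replaced by the requirement that $U$ is stable and $c(u,K)\ne\emptyset$ for all $u\in U$. We work with the sets
$$W(N):=(\overline z-K)\setminus(N+\operatorname{int}(K)),\qquad M(N):=\max(W(N)).$$
Part (c) of the next lemma identifies $M(N)$ with the set constructed in [6, Theorem 3.16].

**Lemma 3.2.** *(a) The set $W(N)$ is closed, contains $s(N,K)$, and equals $M(N)-K$.*

*(b) If $u\in W(N)\cap(\underline z+\operatorname{int}(K))$, then $u-\varepsilon d\in c(u,K)\subseteq s(N,K)$ for all small $\varepsilon>0$.*

*(c) We have $M(N)\subseteq\underline z+\operatorname{int}(K)$ and $M(N)=\max(\operatorname{cl}(s(N,K)))$.*

*Proof.* The first two claims of (a) are immediate. The third follows from $W(N)-K\subseteq W(N)$ and Section 2.1. Part (b) holds because $W(N)-\operatorname{int}(K)$ is contained in $\overline z-\operatorname{int}(K)$ and disjoint from $N+K$.

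For (c), let $u\in M(N)$. If $u\ne\overline z$ and $u\notin N+K$, then $u+\varepsilon(\overline z-u)\in W(N)$ for small $\varepsilon>0$, contradicting maximality. Hence $u\in\{\overline z\}\cup(N+K)\subseteq\underline z+\operatorname{int}(K)$. Now (a) and (b) give $M(N)\subseteq\operatorname{cl}(s(N,K))\subseteq M(N)-K$, which implies the last claim. □

**Theorem 3.3.** *A set $U$ is a local upper bound set given $N$ if and only if it is stable and*
$$U\subseteq W(N)\cap(\underline z+\operatorname{int}(K)),\qquad M(N)\subseteq\operatorname{cl}(U).\tag{3}$$

*Proof.* Let $U$ be a local upper bound set. Then $U$ is stable. Each $u\in U$ has a nonempty search zone, so $u\in\underline z+\operatorname{int}(K)$. For small $\varepsilon>0$ we have $u-\varepsilon d\in c(u,K)\subseteq W(N)$, and hence $u\in W(N)$.

For the second inclusion we use the limit argument from [6, Theorem 3.17]. Let $m\in M(N)$. For small $\varepsilon>0$, the point $m-\varepsilon d$ lies in $s(N,K)$, and thus below a point of $U$. As $U$ is bounded, $m$ lies below some $u\in\operatorname{cl}(U)\subseteq W(N)$. Maximality gives $m=u$.

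Conversely, let $U$ be stable and satisfy (3). Then $U\subseteq B_K$, and by Lemma 3.2(b) its search zones are nonempty subsets of $s(N,K)$. Let $z\in s(N,K)$. Since this set is open, $z+\varepsilon d\in M(N)-K$ for some $\varepsilon>0$. So the open set $z+\operatorname{int}(K)$ contains a point of $M(N)$, and therefore a point $u\in U$. This means that $z\in c(u,K)$. □

In particular, every dense subset of $M(N)$ is a local upper bound set, so a countable one always exists.

**Corollary 3.4.** *Every local upper bound set $U$ given $N$ satisfies $\operatorname{cl}(U)-K=W(N)$. If $M(N)\subseteq U$, and in particular if $U$ is closed, then $U=M(N)$.*

*Proof.* The first claim follows from (3) and Lemma 3.2(a). Every $u\in U$ lies below some $m\in M(N)$. If $m\in U$, stability gives $u=m$. □

For the nonnegative orthant and general bounded initial sets, a uniqueness result for closed local upper bound sets appears in [4, Theorem 3.11].

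### 3.2. Results on finiteness and uniqueness

We first show that every maximal face of $K$ contributes a point to $M(N)$.

**Lemma 3.5.** *Let $N\neq\emptyset$, let $F$ be a maximal face, let $a\in\Lambda_F$, and let $y$ minimize $a$ over $N$. Then*
$$O:=(y+\operatorname{ri}(F))\cap(\overline z-K)$$
*is a nonempty subset of $W(N)$ with $W(N)\cap(O+K)=O$. In particular, $O\cap M(N)\ne\emptyset$.*

*Proof.* The set $O$ is nonempty because $y\in\operatorname{int}(B_K)$. We have $a=a(y)$ on $O$ and $a>a(y)$ on $N+\operatorname{int}(K)$, so $O\subseteq W(N)$. Let $u\in O$ and $k\in K$ with $u+k\in W(N)$. Then $(u-y)+k\in\operatorname{bd}(K)$, so $k\in\operatorname{St}(u-y)=F$. Hence $u+k\in O$. The last claim follows from Lemma 3.2(a). □

**Lemma 3.6.** *If $K$ is not simplicial and has countably many maximal faces, then it has a facet $F$ such that $K\ne F+\mathbb{R}_+k$ for all $k\in K$.*

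*Proof.* The projection along $d$ maps $\operatorname{bd}(K)$ homeomorphically onto the hyperplane $d^\perp$, with inverse $z\mapsto z-\varphi(z)d$. The countably many maximal faces of dimension at most $q-2$ are mapped to null sets. Therefore the union of the facets is dense in $\operatorname{bd}(K)$.

Suppose that every facet $F$ has a vector $k_F\in K$ with $K=F+\mathbb{R}_+k_F$. Then $k_F\notin F$. Any other facet contains a point $w+tk_F$ with $w\in F$ and $t>0$, and hence contains $k_F$. Applying functionals from the sets $\Lambda_F$ shows that the vectors $k_F$ are linearly independent, so there are at most $q$ facets. Their union is closed and dense in $\operatorname{bd}(K)$, so there are no other maximal faces. By Lemma 2.5, $K$ is simplicial, a contradiction. □

**Theorem 3.7.** *Let $N\subseteq\operatorname{int}(B_K)$ be nonempty, finite, and stable. The following are equivalent.*

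*(a) The cone $K$ is simplicial.*

*(b) There is a finite local upper bound set given $N$.*

*(c) There is exactly one local upper bound set given $N$.*

*(d) The set $M(N)$ is countable.*

*If these conditions fail, then there are uncountably many local upper bound sets given $N$, and each has an uncountable closure.*

*Proof.* That (a) implies (b) and (c) is [6, Corollary 3.26], see also [4, Section 3.3]. We include a short argument, for which we may assume $K=\mathbb{R}^q_+$. The $i$th coordinate of any $m\in M(N)$ is the $i$th coordinate of a point of $N\cup\{\overline z\}$, since otherwise it could be increased within $W(N)$. So $M(N)$ is finite.

Let $U$ be a local upper bound set and suppose that $m\in M(N)\setminus U$. By (3), there are distinct $u^n\in U$ converging to $m$. After passing to a subsequence, all $u^n$ lie below one element of $M(N)$, which must be $m$, and all vectors $m-u^n$ have the same support. Then $u^1\le_K u^n$ for large $n$, contradicting stability. By Corollary 3.4, $U=M(N)$.

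Next, suppose that $M(N)$ is uncountable. By Theorem 3.3, every local upper bound set has an uncountable closure. Moreover, $M(N)\setminus\{m\}$ is a local upper bound set for each of the uncountably many non-isolated points $m$ of $M(N)$. Thus each of (b) and (c) implies (d), and the final assertion follows once we show that (d) implies (a).

Let $M(N)$ be countable. By Lemma 3.5, the relative interior of every maximal face contains a point of the countable set $M(N)-N$. These relative interiors are pairwise disjoint, so $K$ has countably many maximal faces.

Suppose that $K$ is not simplicial. Take $F$ from Lemma 3.6 and $a,y,O$ from Lemma 3.5, and consider the closed convex set
$$Z:=(y+\operatorname{span}(F))\cap(\overline z-K).$$
The orderings by $K$ and by $F$ agree on $Z$, and $O$ is relatively open in $Z$. For $u\in O$, both $Z\cap(u+K)$ and $W(N)\cap(u+K)$ equal $O\cap(u+K)$. Hence
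$$\max(Z)\cap O=M(N)\cap O.\tag{4}$$
Choose a point $u^0$ in this set.

If $\max(Z)=\{u^0\}$, then $Z=u^0-F$. As $\operatorname{span}(F)=\ker a$, this gives
$$\{k\in K\mid a(k)=a(\overline z-y)\}=\overline z-Z=\overline z-u^0+F.$$
Since $a(\overline z-y)>0$, we obtain $K=F+\mathbb{R}_+(\overline z-u^0)$, contrary to the choice of $F$.

So there is a point $u^1\in\max(Z)\setminus\{u^0\}$. Choose $w\in y+\operatorname{span}(F)$ below both $u^0$ and $u^1$. Theorem 2.2, applied in $y+\operatorname{span}(F)$ to the compact convex set $Z\cap(w+F)$, shows that $\max(Z)\cap(w+F)$ is connected. It therefore contains points at every distance between $0$ and $\|u^1-u^0\|$ from $u^0$. Those close to $u^0$ lie in $O$, and by (4) they lie in $M(N)$. Thus $M(N)$ is uncountable, a contradiction. □

### 3.3. Results on closedness

We begin with a class of cones for which closedness holds even when finiteness fails.

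**Proposition 3.8.** *Let $K$ be strictly convex and $N\ne\emptyset$. Then $M(N)$ consists of the points of $W(N)$ that lie in at least two of the sets*
$$\overline z-\operatorname{bd}(K)\quad\text{and}\quad y+\operatorname{bd}(K),\ y\in N.$$
*In particular, $M(N)$ is closed.*

*Proof.* Let $u\in W(N)$ lie in at most one of these sets. If $u\notin N+K$, put $k:=\overline z-u$, which is nonzero because $\overline z\in N+K$. Otherwise, $u-y\in\operatorname{bd}(K)$ for exactly one $y\in N$ and $\overline z-u\in\operatorname{int}(K)$, and we choose a nonzero $k\in\operatorname{St}(u-y)$. In both cases $u+\varepsilon k\in W(N)$ for small $\varepsilon>0$, so $u$ is not maximal.

Now let $u\in W(N)$ lie in two of the sets. This gives boundary points $x=u-y$ and either $x'=u-y'$ with $y'\ne y$, or $x'=\overline z-u$. They are linearly independent. In the first case this follows from the stability of $N$, and in the second from $x+x'\in\operatorname{int}(K)$.

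Let $k\in K$ with $u+k\in W(N)$. Then $k\in\operatorname{St}(x)=\mathbb{R}_+x$. Also $k\in\mathbb{R}_+x'$: in the first case for the same reason, and in the second because $x'-k\in K$ and $\mathbb{R}_+x'$ is a face. Hence $k=0$. □

**Example 3.9.** Let $q\ge3$, $1<p<\infty$, and $K=\{(w,t)\in\mathbb{R}^{q-1}\times\mathbb{R}\mid\|w\|_p\le t\}$. Take $\overline z=-\underline z=(0,2)$ and $N=\{0\}$. Then $M(N)=\{(w,1)\mid\|w\|_p=1\}$. Every dense subset of this sphere is a local upper bound set, and the sphere itself is the only closed one.

For the converse, we study the consequences of the following condition.

> **(C)** For every stable set $N\subseteq\operatorname{int}(B_K)$ with $|N|\le q$, there is a closed local upper bound set given $N$.

The first step turns (C) into a property of the cone alone.

**Lemma 3.10.** *Assume (C), and let $x^1,\dots,x^r\in\mathbb{R}^q$ with $r\le q$. Then the set of all $z$ for which $(x^1+z,\dots,x^r+z)$ is blocking is closed.*

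*Proof.* Let $(z^n)$ be a convergent sequence in this set. After shifting the $x^j$, we may assume that $z^n\to0$, so that $x^j\in\operatorname{bd}(K)$. Choose $u\in\operatorname{int}(B_K)$ and $\rho>0$ such that all points $u-\rho x^j$ lie in $\operatorname{int}(B_K)$. Let $N$ consist of the minimal elements among these points. Then, for all $w\in\mathbb{R}^q$,
$$u+\rho w\notin N+\operatorname{int}(K)\iff x^j+w\notin\operatorname{int}(K)\ \text{ for all } j\in[r].\tag{5}$$

Let $U$ be a closed, hence compact, local upper bound set given $N$. It is disjoint from $N+\operatorname{int}(K)$, since otherwise a point of $N$ would lie in a search zone, as in [14, Lemma 2.11]. Moreover, every $v\in\operatorname{int}(B_K)\setminus(N+\operatorname{int}(K))$ lies below a point of $U$, because $v-\varepsilon d\in s(N,K)$ for small $\varepsilon>0$ and $U$ is compact.

For large $n$, apply this to $v=u+\rho z^n$. We obtain $k\in K$ with $u+\rho(z^n+k)\in U$. By (5), $k$ lies in all the stars $\operatorname{St}(x^j+z^n)$, so $k=0$. Thus $u+\rho z^n\in U$, and closedness gives $u\in U$.

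Suppose that $\bigcap_j\operatorname{St}(x^j)$ contains some $k\ne0$. For small $\varepsilon>0$, the point $u+\rho\varepsilon k$ lies below some $u'\in U$, again by (5). Then $u'\ne u$ and $c(u,K)\subseteq c(u',K)$, contradicting Definition 3.1. Hence $(x^1,\dots,x^r)$ is blocking. □

The next lemma is the central step. The idea is to translate a non-blocking tuple into a blocking one while all entries stay on the boundary. The last part of the proof is the usual argument behind Browder's continuation theorem [2].

**Lemma 3.11.** *Assume (C). Let $F_1,\dots,F_r$, $r\geq 1$, be irredundant maximal faces with $G:=\bigcap_jF_j\ne\{0\}$. Let $x,x'\in\operatorname{bd}(K)$ satisfy*
$$\varphi_{F_j}(x'-x)=0\quad\text{for all }j\in[r].$$
*If $\operatorname{St}(x)\cap G\ne\{0\}$, then $\operatorname{St}(x')\cap G\ne\{0\}$.*

*Proof.* Choose a nonzero $g\in\operatorname{St}(x)\cap G$, and suppose that $\operatorname{St}(x')\cap G=\{0\}$. Choose $x^j\in\operatorname{ri}(F_j)$ and vectors $k^j$ as in (1). Put $v:=x'-x$ and $\kappa(\gamma):=\sum_j\gamma_jk^j$ for $\gamma\in\mathbb{R}^r$.

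*Step 1: choice of parameters.* The tuple $(x',x^1,\dots,x^r)$ is blocking. By Lemma 2.7(b), there is $\omega>0$ such that every tuple of boundary points whose entries are within $\omega$ of these is blocking.

Choose $\varepsilon\in(0,1)$ with $\varepsilon\|g\|<\omega/2$. We have $\varphi(x')=0$ and $\varphi(x'+g)>0$, so concavity gives $\varphi(x'+\varepsilon g)>0>\varphi(x'-\varepsilon g)$. Choose $\eta>0$ such that all $\gamma\in[-\eta,\eta]^r$ satisfy
$$\|\kappa(\gamma)\|<\omega/2,\qquad \varphi(x'+\varepsilon g+\kappa(\gamma))>0>\varphi(x'-\varepsilon g+\kappa(\gamma)).\tag{6}$$
On $Q:=[0,1]\times[-R,1]\times[-\eta,\eta]^r$, define
$$z=z(t,\sigma,\gamma):=\sigma g+t\,(v+\kappa(\gamma)).$$
Some $a\in\Lambda$ satisfies $a(g)>0$, so we can fix $R>0$ such that $\varphi(x+z)<0$ whenever $\sigma=-R$. For $\lambda>0$, put
$$h_0:=\varphi(x+z),\qquad h_j:=\varphi(\lambda x^j+z),\quad j\in[r].$$

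*Step 2: signs on the boundary of $Q$.* We have $h_0<0$ for $\sigma=-R$. For $\sigma=1$, (6) gives
$$x+z=(1-t)(x+g)+t\,(x'+g+\kappa(\gamma))\in K,$$
so $h_0\ge0$.

Fix $j\in[r]$. The vectors $x^j$, $g$, and $k^i$ for $i\ne j$ lie in $F_j$. If $\gamma_j=-\eta$, Lemma 2.4(a) and (b) give
$$h_j\le\varphi_{F_j}(\lambda x^j+z)=t\,\varphi_{F_j}(v-\eta k^j)\le0.$$
By Lemma 2.4(b) and (c), there is $\mu>0$ with $\mu x^j+v+\eta k^j\in K$. If $\gamma_j=\eta$, then
$$\lambda x^j+z=t\,(\mu x^j+v+\eta k^j)+\Big[\lambda x^j-t\mu x^j+\sigma g+t\sum_{i\ne j}\gamma_ik^i\Big].$$
The bracket is $\lambda x^j$ plus a vector from a fixed bounded subset of $\operatorname{span}(F_j)$. As $x^j\in\operatorname{ri}(F_j)$, it lies in $F_j$ for large $\lambda$, and then $h_j\ge0$. Fix $\lambda$ so large that this holds for all $j$ and that $\|z\|/\lambda<\omega$ on $Q$.

*Step 3: the common zeros.* Let $Z\subseteq Q$ be the set of common zeros of $h_0,\dots,h_r$. On $Z$, all entries of
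$$(x+z,\ \lambda x^1+z,\ \dots,\ \lambda x^r+z)\tag{7}$$
lie in $\operatorname{bd}(K)$. Let $Z_1$ be the part of $Z$ on which (7) is blocking, and let $Z_0:=Z\setminus Z_1$. The set $Z_0$ is closed by Lemma 2.7(b). The set $Z_1$ is closed by Lemma 3.10, since $r+1\le q$.

At a point of $Z$ with $t=0$, we have $z=\sigma g$. Some maximal face $F$ contains $x$ and $g$, and $x+\sigma g\in K\cap\operatorname{span}(F)=F$. Likewise, $\lambda x^j+\sigma g\in F_j$. Thus $g$ lies in all stars of (7), and the point belongs to $Z_0$.

At a point of $Z$ with $t=1$, we have $x+z=x'+\sigma g+\kappa(\gamma)$. Since $\varphi$ is nondecreasing in the direction $g$, (6) forces $|\sigma|<\varepsilon$. Hence $x+z$ is within $\omega$ of $x'$. Also, $(\lambda x^j+z)/\lambda$ is within $\omega$ of $x^j$. So the point belongs to $Z_1$.

*Step 4: the contradiction.* By Step 3, the sets $Q_i:=Z_i\cup\{(t,\sigma,\gamma)\in Q\mid t=i\}$, $i\in\{0,1\}$, are compact and disjoint. The continuous function
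$$h:=\operatorname{dist}(\cdot,Q_0)-\operatorname{dist}(\cdot,Q_1)$$
is negative on $Q_0$ and positive on $Q_1$. By Step 2 and Theorem 2.3, the map $(h,h_0,\dots,h_r)$ has a zero in $Q$. This zero lies in $Z\subseteq Q_0\cup Q_1$, where $h$ does not vanish, a contradiction. □

Applying this lemma twice determines how the maximal faces intersect.

**Proposition 3.12.** *Assume (C).*

*(a) Every family of maximal faces that meets is finite and irredundant. In particular, the largest size $\nu$ of such a family satisfies $1\le\nu\le q-1$.*

*(b) Any $\nu$ distinct maximal faces meet.*

*Proof.* (a) Consider a family that meets. Among the nonzero intersections of maximal faces that are contained in all its members, choose one of smallest dimension and call it $G$. Then every maximal face that contains a nonzero point of $G$ contains $G$. Write $G=F_1\cap\dots\cap F_r$ with irredundant $F_j$, and choose $k^j$ as in (1). It suffices to show that no further maximal face contains $G$.

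Suppose that $F_0\supseteq G$ is such a face. Choose $x\in\operatorname{ri}(F_0)$ and $g\in G\setminus\{0\}$. For $j\in[r]$ we have $x\notin F_j$, so for small $\varepsilon>0$,
$$\varphi_{F_j}(\varepsilon d-x)\le\varepsilon-\varphi_{F_j}(x)<0.$$
By Lemma 2.4(b) and continuity, there are $\gamma_j>0$ with $\varphi_{F_j}(\varepsilon d-x+\gamma_jk^j)=0$. The point $w:=\varepsilon d+\sum_j\gamma_jk^j$ lies in $\operatorname{int}(K)$. Since $-g\notin K$, there is $\sigma>0$ with $x':=w-\sigma g\in\operatorname{bd}(K)$.

Lemma 2.4(a) gives $\varphi_{F_j}(x'-x)=0$ for all $j\in[r]$, and we have $g\in\operatorname{St}(x)$. By Lemma 3.11, some maximal face contains $x'$ and a nonzero point of $G$. This face contains $G$, and hence the interior point $w=x'+\sigma g$. This is a contradiction.

(b) The case $\nu=1$ is trivial, so let $r:=\nu-1\ge1$. Let $F_0,\dots,F_r$ meet, and let $F'$ be a maximal face outside this family. We show that $F',F_1,\dots,F_r$ meet. This suffices, since any family of size $\nu$ can be reached from a given one by exchanging one member at a time.

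By (a), the family $F_0,\dots,F_r$ is irredundant. Hence the vectors $k^1,\dots,k^r$ in (1) can be chosen in $F_0$. Let $x'\in\operatorname{ri}(F')$. For $j\in[r]$ we have $\varphi_{F_j}(x')>0$, so Lemma 2.4(b) yields $\gamma_j>0$ with $\varphi_{F_j}(x'-\gamma_jk^j)=0$.

The point $x:=\sum_j\gamma_jk^j$ lies in $F_0$ and satisfies $\varphi_{F_j}(x'-x)=0$ for all $j\in[r]$. Its star contains $F_0$, and thus a nonzero point of $F_1\cap\dots\cap F_r$. By Lemma 3.11, so does $\operatorname{St}(x')=F'$. □

This intersection pattern does not yet characterize the cones in question, as Example 3.14 will show. We also need a bound on the dimension of the faces.

**Lemma 3.13.** *Assume (C), and let $\nu$ be as in Proposition 3.12. Let $F,F_1,\dots,F_{\nu-1}$ be distinct maximal faces such that each $F_j$ contains a smooth point of $K$. Then $\dim F\le\nu$.*

*Proof.* Suppose that $E:=\operatorname{span}(F)$ has dimension at least $\nu+1$. We construct a non-blocking tuple that is a limit of blocking translates.

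*Step 1: the tuple.* Let $x^j\in F_j$ be smooth, with normal $a_j$. By Proposition 3.12, the faces $F,F_1,\dots,F_{\nu-1}$ meet and are irredundant. By (1), the restrictions $a_j|_E$ are therefore linearly independent.

The cone $F$ is closed, pointed, and solid in $E$, so Section 2.2 applies to it. By Lemma 2.5, it has smooth points $x,x'$, relative to $E$, whose normals $b,b'$ make
$$b,\ b',\ a_1|_E,\ \dots,\ a_{\nu-1}|_E$$
linearly independent. The tuple $(x,x',x^1,\dots,x^{\nu-1})$ is not blocking, since all its stars contain $F\cap F_1\cap\dots\cap F_{\nu-1}$.

*Step 2: translates on the boundary.* Choose a linear map $T\colon\mathbb{R}^{\nu+1}\to E$ with
$$(b,b',a_1,\dots,a_{\nu-1})(T\gamma)=\gamma\quad\text{for all }\gamma.$$
Let $\gamma\in[-\eta,\eta]^{\nu+1}$, where $\eta>0$ is small. If $\gamma_1=\eta$, then (2), applied to the cone $F$, gives $x+T\gamma\in F$. Hence $\varphi(x+T\gamma)=0$. If $\gamma_1=-\eta$, then $b(x+T\gamma)<0$, so $x+T\gamma\in E\setminus F$ and $\varphi(x+T\gamma)<0$. The same holds for $x'$ and $\gamma_2$. Moreover, (2) gives $\varphi(x^j+T\gamma)=\gamma_{j+2}+o(\eta)$.

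Adding $\delta d$ to the arguments raises all these values by $\delta$. For sufficiently small $\delta\in(0,\eta)$, the negative values on the boundary faces of the cube remain negative, by compactness. Theorem 2.3 then yields $\gamma$ such that $\varphi$ vanishes at all entries of the tuple translated by $T\gamma+\delta d$.

Letting $\eta\to0$, we obtain $\gamma^n\to0$ and $\delta_n\to0$, with $\delta_n>0$, such that for $z^n:=T\gamma^n+\delta_nd$ all entries of
$$(x+z^n,\ x'+z^n,\ x^1+z^n,\ \dots,\ x^{\nu-1}+z^n)\tag{8}$$
lie in $\operatorname{bd}(K)$.

*Step 3: for large $n$, no maximal face contains two entries of (8).* We have $x\notin F_j$, since otherwise $a_j|_E$ would support $F$ at $x$ and be a multiple of $b$. Similarly $x'\notin F_j$, and $x^i\notin F_j$ for $i\ne j$. As $\operatorname{St}(x^j)=F_j$, the sum of $x^j$ and any other entry of the original tuple lies in $\operatorname{int}(K)$. This remains true after a small translation, which settles all pairs except that of the first two entries.

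Suppose that, for infinitely many $n$, some $\alpha_n\in\Lambda$ vanishes at both $x+z^n$ and $x'+z^n$. Then
$$\alpha_n(x)=\alpha_n(x'),\qquad \alpha_n(x+T\gamma^n)=-\delta_n<0.$$
In particular, $\alpha_n|_E\ne0$. Let $\beta$ be an accumulation point of $\alpha_n|_E/\|\alpha_n|_E\|$. This functional is nonzero and nonnegative on $F$, and it satisfies $\beta(x')=\beta(x)\le0$. So it supports $F$ at both $x$ and $x'$, and it is a multiple of both $b$ and $b'$. This contradicts their linear independence.

By Step 3, a nonzero vector in all stars of (8) would lie in $\nu+1$ distinct maximal faces, which is impossible. Hence (8) is blocking for large $n$. Since $z^n\to0$ and $\nu+1\le q$, this contradicts Lemma 3.10. □

**Example 3.14.** The three restrictions exclude different kinds of cones.

1. In the cone of positive semidefinite matrices of order at least three, a matrix of rank one lies in infinitely many maximal faces. This violates Proposition 3.12(a).
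2. The cone over a square from [6] satisfies Proposition 3.12(a) with $\nu=2$. Its opposite facets do not meet, so it violates part (b).
3. In the cone of nonnegative binary quartic forms, a maximal face consists of the forms vanishing at a given point of the real projective line. Any two such faces meet and no three do, so both parts of Proposition 3.12 hold with $\nu=2$. However, these faces have dimension three, which violates Lemma 3.13.

We can now prove the main result.

**Theorem 3.15.** *Under Assumption 2.1, the following are equivalent.*

*(a) The cone $K$ is simplicial or strictly convex.*

*(b) For every finite stable set $N\subseteq\operatorname{int}(B_K)$, there is a closed local upper bound set given $N$.*

*(c) For every stable set $N\subseteq\operatorname{int}(B_K)$ with $|N|\le q$, there is a closed local upper bound set given $N$.*

*In this case, $M(N)$ is the only closed local upper bound set given $N$.*

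*Proof.* We have $M(\emptyset)=\{\overline z\}$. Together with Theorem 3.7 and Proposition 3.8, this shows that (a) implies (b). Clearly (b) implies (c), and the final assertion is Corollary 3.4.

Assume (c), which is condition (C), and let $\nu$ be as in Proposition 3.12. If $\nu=1$, then Lemma 3.13 shows that every maximal face is a ray. Thus $K$ is strictly convex.

Let $\nu\ge2$. By Lemma 2.5 and $\nu\le q-1$, there are distinct maximal faces $F,F_1,\dots,F_{\nu-1}$ that contain smooth points. Consider the intersection
$$H:=F\cap F_1\cap\dots\cap F_{\nu-2}$$
of $\nu-1$ of them, where $H=F$ if $\nu=2$. These faces are irredundant by Proposition 3.12, so Lemma 3.13 gives
$$\dim H\le\dim F-(\nu-2)\le2.$$
Hence $H$ has at most two extreme rays.

By Proposition 3.12(b), every maximal face other than the $\nu-1$ faces defining $H$ intersects $H$ in a nonzero face. It therefore contains one of these rays. No two such maximal faces contain the same ray, since then $\nu+1$ maximal faces would meet. So $K$ has at most $\nu+1\le q$ maximal faces, and it is simplicial by Lemma 2.5. □

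Every cone satisfying Assumption 2.1 with $q=2$ is simplicial, and no polyhedral one with $q\ge3$ is strictly convex. For a polyhedral cone, conditions (b) and (c) therefore hold exactly when it has $q$ facets.

### 3.4. Local lower bounds

The local lower bound sets w.r.t. $K$ are the local upper bound sets w.r.t. $-K$ in the same box [6, Remark 3.29]. Passing to $-K$ preserves both simpliciality and strict convexity. Hence Theorems 3.7 and 3.15 also hold for local lower bound sets, with $M(N)$ replaced by the set $M^-(N)$ of minimal elements of
$$W^-(N):=(\underline z+K)\setminus(N-\operatorname{int}(K)).$$
Similarly, Corollary 3.4 gives $\operatorname{cl}(L)+K=M^-(N)+K=W^-(N)$ for every local lower bound set $L$ given $N$.

## 4. Application to enclosures

Consider the minimization of $f\colon\mathbb{R}^n\to\mathbb{R}^q$ over a nonempty set $S$ w.r.t. $\le_K$, where $f(S)\subseteq\operatorname{int}(B_K)$. The nondominated set $\mathcal N$ is the set of minimal elements of $f(S)$. An *enclosure* is a set $(L+K)\cap(U-K)$ that contains $\mathcal N$.

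In [6, Lemma 4.2], enclosures are formed from the closures of local bound sets. Our description shows that the result does not depend on which local bound sets are chosen. It also shows that closures are unnecessary for $M$ and $M^-$, even when these sets are not closed.

**Proposition 4.1.** *Let $N^1\subseteq(f(S)+K)\cap\operatorname{int}(B_K)$ and $N^2\subseteq\operatorname{int}(B_K)\setminus(f(S)+\operatorname{int}(K))$ be finite and stable. Let $U$ be a local upper bound set given $N^1$, and let $L$ be a local lower bound set given $N^2$. Then*
$$\mathcal N\subseteq(M^-(N^2)+K)\cap(M(N^1)-K)=(\operatorname{cl}(L)+K)\cap(\operatorname{cl}(U)-K).$$

*Proof.* By Lemma 3.2, Corollary 3.4, and Section 3.4, both intersections equal $W^-(N^2)\cap W(N^1)$. Let $z\in\mathcal N\subseteq B_K$. By minimality, $z\notin f(S)+\operatorname{int}(K)$, and hence $z\notin N^1+\operatorname{int}(K)$. The assumption on $N^2$ gives $z\notin N^2-\operatorname{int}(K)$. □

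The necessity part of Theorem 3.15 also applies to more general initial sets, such as the initial enclosures in [4, 14].

**Corollary 4.2.** *Let $K$ be neither simplicial nor strictly convex. Replace $B_K$ in Definition 3.1 by any bounded set $B$ with nonempty interior. Then there is a stable set $N\subseteq\operatorname{int}(B)$ with $|N|\le q$ for which no closed local upper bound set exists.*

*Proof.* The proof that (c) implies (a) in Theorem 3.15 uses condition (C) only through Lemma 3.10. The proof of that lemma uses no property of $B_K$ other than boundedness and nonempty interior. □

Thus the closedness assumption in [14] can hold for all finite stable sets $N$ only if the cone is simplicial or strictly convex. When the initial set is a box, it can always be met for these cones.

## 5. Conclusion

For finite stable sets in the interior of a box, the closed pointed solid convex cones fall into three classes. For simplicial cones, the local upper bound set is always finite and unique. For strictly convex cones in dimension at least three, every nonempty $N$ has uncountably many local upper bound sets, none of which is finite and exactly one of which is closed. For all remaining cones, finiteness and uniqueness again fail for every nonempty $N$, and some $N$ with at most $q$ points has no closed local upper bound set. We do not know whether the number $q$ in the last statement can be replaced by a constant independent of the dimension.
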